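# Non-Local Symmetries of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The generic symmetries of three-layer bottleneck ReLU networks come from a short list of explicit transformations. We show that in deep networks, even of constant width, neither transformations of boundedly many layers nor formulas in radicals suffice. Every architecture with at least two inputs and $L\ge10$ hidden layers of width at least $17$ has an open set of parameters whose fibers consist of exactly two points modulo scaling and permutation. The two points differ in all but at most six weight matrices, although every block of at most $L-6$ layers is identifiable. Almost everywhere on this set, the second point has algebraic degree at least $2^{L-7}-1$ over the first and cannot be obtained from it by radicals. At fixed width, the exponent is optimal up to a logarithmic factor.

## 1 Introduction

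The *fiber* of a neural network parameter is the set of all parameters that compute the same function. For ReLU networks it always contains the permutations and positive rescalings of hidden neurons. The usual approach to the rest of the fiber is to find further symmetry mechanisms and then prove that the list is complete.

Gegenfurtner, Grillo and Montúfar (2026) carry this out for generic three-layer networks whose first hidden layer is no wider than the input. There, non-identifiability is caused by a dead neuron, a linear neuron, or a hidden hyperplane. In each case the fiber has positive dimension modulo scaling, and a rational formula acting on at most two layers produces an inequivalent parameter.

They also show that fibers are *not localizable*: three hidden layers can be non-identifiable although both consecutive pairs are identifiable. The symmetry in that example is still a familiar one, since a layer becomes linear and a change of basis acts on two weight matrices. It therefore remains conceivable that deep networks have only local, explicit symmetries, and that depth affects only the conditions under which they apply. We rule this out.

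### 1.1 Our Contributions

The results hold for every architecture with at least two inputs and $L\ge8$ hidden layers of width at least $17$. This includes the bottleneck architectures $(17,\dots,17,1)$.

1. **Finite fibers on open sets:** For each $2\le k\le2^{L-7}$, we construct an open set on which the entire fiber has exactly $k$ points modulo scaling and permutation (Theorem 8).

2. **Symmetries of unbounded range:** Passing to another point of the fiber changes each of $W^{(5)},\dots,W^{(L-1)}$. Every block of consecutive layers that omits one of these matrices is identifiable (Corollary 9).

3. **Absence of closed forms:** The other points have degree at least $2^{L-7}-1$ over the given one, and for $L\ge10$ they are not expressible by radicals (Theorem 10). At fixed width, finite generic fibers have degree at most $2^{O(L\log L)}$ (Proposition 11).

### 1.2 Related Work

Shallow ReLU symmetries are classified by Petzka et al. (2020) and Ramakrishnan (2026). For deep networks, Rolnick and Kording (2020) and Phuong and Lampert (2020) recover weights from the bending of activation boundaries. Our rigidity argument adapts their method. Grigsby et al. (2023) describe several sources of hidden symmetries, including neurons that are never active together. Grillo and Montúfar (2026) obtain open sets of identifiable parameters for most architectures, and we follow them in excluding degenerate competitors by a dimension count.

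For polynomial networks, Usevich et al. (2025) deduce finite identifiability from that of consecutive pairs of layers. Zhang and Bölcskei (2026) relate equivalent ReLU networks through Łukasiewicz logic. Their transformations may change the architecture, whereas a fiber keeps it fixed.

Abrahamsen et al. (2021) and Bertschinger et al. (2023) encode polynomial equations in training problems, and the latter obtain weights of arbitrarily large algebraic degree. Those equations come from specially chosen finite data. Here two networks must agree on all of $\mathbb R^d$, and the second must continue to exist when every weight of the first is perturbed.

## 2 Preliminaries

**ReLU networks.** Fix an architecture $(d,n_1,\dots,n_L,m)$ with $d\ge2$, $L\ge8$, $m\ge1$ and all $n_\ell\ge17$. A parameter is a point $\theta=(W^{(\ell)},b^{(\ell)})_{\ell=1}^{L+1}\in\mathbb R^D$. Put
$$a^{(0)}=x,\qquad z^{(\ell)}=W^{(\ell)}a^{(\ell-1)}+b^{(\ell)},\qquad a^{(\ell)}=[z^{(\ell)}]_+,\qquad f_\theta=z^{(L+1)}.$$
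There are $H=\sum_\ell n_\ell$ hidden neurons. Neuron $p$ has preactivation $z_p$ and activation $a_p$, and is *active* where $z_p>0$.

**Fibers and symmetries.** The fiber is $\mathcal S(\theta)=\{\eta\in\mathbb R^D\mid f_\eta=f_\theta\}$. We write $\eta\sim\theta$ if the two differ by permutations and positive rescalings of hidden neurons. The parameter $\theta$ is *identifiable* if its fiber is a single class.

**Regular parameters.** Let $\Pi\cong\mathbb R^2$ be the plane of the first two input coordinates. A *masked product* is a matrix $W^{(\ell)}\Delta_{\ell-1}W^{(\ell-1)}\cdots\Delta_jW^{(j)}$, where $j\le\ell$ and the $\Delta_i$ are nonzero diagonal $0/1$ matrices. A *cross-ratio* of a matrix is $W_{pi}W_{qj}/(W_{pj}W_{qi})$ with $p\ne q$ and $i\ne j$.

**Definition 1.** A parameter is *regular* if:

- **(R1)** for $j\le3$, the common zero set in $\Pi$ of any $j$ hidden preactivations has dimension at most $2-j$, and so is empty for $j=3$;
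- **(R2)** all entries of all masked products are nonzero;
- **(R3)** within each weight matrix, cross-ratios that differ as Laurent monomials have different values.

By (R3), no cross-ratio equals its inverse, so all $2\times2$ minors are nonzero. The next two lemmas are proved in Appendix A.

**Lemma 2.** *The irregular parameters form a scaling-invariant semi-algebraic set of dimension less than $D$.*

**Lemma 3.** *Let $\mathcal V\subseteq\mathbb R^D$ be an open ball. Suppose that for each regular $\theta\in\mathcal V$, the regular members of $\mathcal S(\theta)$ form finitely many classes. Then, for all $\theta$ in a nonempty open subset of $\mathcal V$, every member of $\mathcal S(\theta)$ is regular.*

## 3 Polyhedral Geometry of Framed Networks

We first give conditions under which the function determines all weights except a prescribed few.

Fix a set of pairwise disjoint edges $(p,q)$ whose weights lie in $W^{(5)},\dots,W^{(L-1)}$, with at most four in each matrix. We call these edges *free*, with *source* $p$ and *target* $q$. Let $\theta[t]$ denote $\theta$ with its free weights replaced by the vector $t$.

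**Definition 4.** A regular parameter is *framed* by a compact convex polygon $\Omega\subset\Pi$ if, with $\Gamma_p=\{x\in\Omega\mid z_p(x)=0\}$:

1. at each point of $\Omega$, every hidden layer has an active neuron;
2. $\Gamma_h=\partial\Omega$ for one second-layer neuron $h$, and every other $\Gamma_p$ is an arc meeting $\partial\Omega$ exactly in its endpoints;
3. $\Gamma_p\cap\Gamma_q\ne\emptyset$ whenever $p,q$ lie in different layers and do not form a free edge;
4. $\min(z_p,z_q)<0$ on $\Omega$ for every free edge $(p,q)$.

**Theorem 5.** *Let $\theta$ be framed by $\Omega$, and let $\eta\in\mathcal S(\theta)$ be regular. Then $\eta\sim\theta[t]$ for some $t$ such that $\theta[t]$ and $\theta$ have the same activations on $\Omega$.*

The crossings determine the layer of each neuron and the weights of the non-free edges. Condition 4 keeps the free weights from being seen on $\Omega$. The proof is in Appendix A.

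## 4 Fibers of a Scalar Core

We next build a network with one input, in which $4n$ free weights are constrained by exactly $4n$ equations.

**The polynomial.** Put $n=L-7$ and $N=2^n$, and fix $2\le k\le N$. The polynomial $P(u)=u^2-6u+10$ satisfies
$$P(3+2\cos\psi)=3+2\cos2\psi.$$
Its $n$-th iterate $P^n$ therefore has fixed points at $\psi=2\pi j/(N-1)$ for $0\le j<N/2$, and at $\psi=2\pi j/(N+1)$ for $1\le j\le N/2$. These are distinct because $N-1$ and $N+1$ are coprime. Thus $P^n(u)-u$ has $N$ simple roots $\omega_1>\dots>\omega_N$, all in $[1,5]$.

Choose $\tau_1\in(\omega_{k+1},\omega_k)$, where $\omega_{N+1}=0$, and put $\tau_i=0$ for $i>1$. Define $t(u)\in\mathbb R^{4n}$ by
$$t_{i1}=P^{i-1}(u)-\tau_i,\qquad t_{i2}=t_{i3}=t_{i4}=P^{i-1}(u)\qquad(1\le i\le n),$$
and write $t^a=t(\omega_a)$. Then $t^1,\dots,t^k\in(0,6)^{4n}$, while $t^a_{11}<0$ for $a>k$. Since $P$ permutes the $\omega_a$, any two of the vectors $t^a$ differ in every coordinate.

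**The network.** The *core* receives an input $s\ge0$ from layer $3$ and occupies layers $4,\dots,L$. Each of the layers $4,\dots,L-1$ has a relay neuron that copies $s$, so affine functions of $s$ are available throughout. Put
$$\alpha=s-5,\qquad \beta=s-6,\qquad c_j=10+j/(2n)^2,$$
and let $0<\varepsilon\le1$. For each $1\le i\le n$, the core contains the following neurons, named by their activations.

| Layer | Neurons |
|---|---|
| $i+3$ | $A_i=[\alpha]_+$ |
| $i+4$ | $X_i=[t_{i1}A_i]_+,\quad B_i=[\beta]_+,\quad C_i=[\alpha+\beta]_+$ |
| $i+5$ | $U_i=[X_i+\tau_i\alpha+\beta]_+,\quad Y_i=[t_{i2}B_i]_+,\quad Z_i=[t_{i3}C_i]_+$ |
| $i+6$ | $V_i=[t_{i4}U_i]_+,\quad R_i=[Y_i+6U_i]_+,\quad K_{2i-1}=[s-c_{2i-1}+\varepsilon E_{2i-1}]_+$ |
| $i+7$ | $K_{2i}=[s-c_{2i}+\varepsilon E_{2i}]_+$, if $i<n$ |

Here
$$E_{2i-1}=U_i+Y_i-Z_i,\qquad E_{2i}=V_i-R_i-U_{i+1},\qquad U_{n+1}:=U_1.$$
Each of the layers $7,\dots,L-1$ also has an accumulator neuron. The first stores $\varepsilon U_1$. Each later one adds the preceding accumulator and the $K_j$ of the preceding layer. Layer $L$ can thus contain a *gate* neuron $G$ with
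$$z_G=\frac{s-8}{2}+\varepsilon E_{2n}-\sum_{j=1}^{2n-1}K_j.\tag{1}$$

Each layer has at most $13$ core neurons. The free edges are those carrying the $t_{ij}$. They are pairwise disjoint, and each of $W^{(5)},\dots,W^{(L-1)}$ contains between one and four of them. For $s\le4$, every source has preactivation at most $-1$.

**The equations.** On $I=[7,15]$ we have $\alpha,\beta\ge1$. For $t\ge0$, writing $u_i=t_{i1}+\tau_i$ and $u_{n+1}=u_1$, we obtain on $I$
$$\begin{aligned}E_{2i-1}&=(u_i-t_{i3})\,\alpha+(1+t_{i2}-t_{i3})\,\beta,\\ E_{2i}&=(t_{i4}u_i-6u_i-u_{i+1})\,\alpha+(t_{i4}-t_{i2}-7)\,\beta.\end{aligned}\tag{2}$$
For arbitrary real $t$, the same formulas hold with $[t]_+$ in place of $t$. Using the polynomials in (2) and comparing coefficients of $\alpha$ and $\beta$, consider the system
$$E_{2i-1}=\beta,\qquad E_{2i}=-10\alpha-7\beta\qquad(1\le i\le n).\tag{3}$$

**Lemma 6.** *The solutions of (3) are $t^1,\dots,t^N$, and its Jacobian is invertible at each. Given $T\ge6$, the following hold for all sufficiently small $\varepsilon>0$ and all $t\in[-1,T]^{4n}$.*

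1. *$z_G\le-s/60$ for $s\in[4,7]\cup[15,\infty)$.*
2. *Each $K_j$ has an affine preactivation with positive slope on $I$. At $s_j=10+(j+\frac12)/(2n)^2$, for $0\le j<2n$, the preactivations of $G,K_1,\dots,K_j$ are positive and those of $K_{j+1},\dots,K_{2n-1}$ are negative.*
3. *The function $[z_G]_+$ on $I$ is the same for $t$ and $t^1$ if and only if $t\in\{t^1,\dots,t^k\}$.*

*Proof.* All equations of (3) except the last $\alpha$-equation successively solve for one new variable with coefficient $\pm1$, and together give $t=t(u_1)$. The remaining equation is $P^n(u_1)=u_1$, whose roots are simple. This proves the first assertion.

At $\varepsilon=0$, we have $z_G\le-1/2$ on $[4,7]$ and $z_G\le7-s/2$ on $[15,\infty)$. Both bounds are at most $-s/30$. At $s_j$, the first term of (1) exceeds $1$ and the sum is less than $1$. The $E_j$ and their slopes are $O(1+s)$ uniformly in $t$, so statements 1 and 2 hold for small $\varepsilon$.

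By statement 2, $[z_G]_+$ determines all $2n$ affine pieces of $z_G$ on $I$. The first piece determines $E_{2n}$, and successive differences determine the other $E_j$. Hence the functions agree exactly when $[t]_+$ solves (3). The nonnegative solutions are $t^1,\dots,t^k$. They are strictly positive, so $t=[t]_+$. ∎

## 5 Embedding the Core in a Deep Network

We now place the core in a framed network. Its free weights will affect the output only at inputs where the third layer has a single active neuron. This property survives perturbation and prevents additional equations from appearing.

**Neurons and directions.** Each hidden layer $\ell<L$ receives four *carriers*. Fill the remaining places in layers $4,\dots,L$ with *idle* neurons. We count these as core neurons, with core preactivation $1-s$ and zero weights to other hidden neurons. Distinguish non-carriers $h$ in layer $2$ and $o$ in layer $3$. The input of the core is $s=a_o$.

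Give each neuron $p\ne h$ a unit vector $v_p\in\mathbb R^2$, subject to three conditions:

- The carriers of a layer have directions $\pm e,\pm e'$ for an orthonormal basis $e,e'$. So do four idle neurons of layer $L$.
- For a free edge $(p,q)$, we have $v_q=-v_p$.
- All other pairs in different layers have non-parallel directions.

This is possible because the free edges are disjoint. Summing over the carriers of layer $\ell$, put $\xi_\ell=\sum a_pv_p$ and $\nu_\ell=\sum a_p$. Let $\rho$ be the sum of all first-layer activations.

**The base parameter.** For positive constants $\gamma,M_4,\dots,M_L$, define $\theta_0$ as follows.

| Neuron $p$ | Preactivation |
|---|---|
| layer $1$ | $\langle v_p,(x_1,x_2)\rangle$ |
| $h$ | $\rho-1$ |
| rest of layer $2$ | $\langle v_p,\xi_1\rangle$ |
| $o$ | $\frac12\langle v_o,\xi_2\rangle+a_h$ |
| rest of layer $3$ | $\langle v_p,\xi_2\rangle-2a_h$ |
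| carrier in layer $\ell\ge4$ | $\langle v_p,\xi_{\ell-1}\rangle$ |
| core neuron in layer $\ell\ge4$ | $y_p+M_\ell(\langle v_p,\xi_{\ell-1}\rangle-\gamma\nu_{\ell-1})$ |

Here $y_p$ is the affine combination of preceding activations prescribed by the core, with $t=t^1$. All output weights are $1$ and the output biases are $0$.

Call an input *outer* if no third-layer neuron other than $o$ is active. At outer inputs, all later layers are functions of $s$ alone. For $\theta_0[t]$ the carriers then vanish from layer $3$ on, so these functions are those of the core.

**Proposition 7.** *The constants $\gamma$, $M_\ell$ and a number $T\ge6$ can be chosen independently of $\varepsilon\in(0,1]$ so that every $\theta$ sufficiently close to $\theta_0$ has the following properties.*

1. *At each input that is not outer, the activations of $\theta[t]$ are the same for all $t\in[0,6]^{4n}$. Every value $s\ge4$ is attained at an outer input.*
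2. *The set $\Omega=\{x\in\Pi\mid z_h\le0\}$ is a compact convex polygon. It frames $\theta$, provided that $\theta$ is regular and that at each point of $\Omega$ every pair of opposite carriers has an active member.*
3. *If $\theta[t]$ and $\theta$ have the same activations on $\Omega$, then all entries of $t$ are less than $T$.*

The proof is in Appendix B.

## 6 Finite Fibers on Open Sets

**Theorem 8.** *Let $d\ge2$, $L\ge8$, $n_1,\dots,n_L\ge17$ and $2\le k\le2^{L-7}$. There is a nonempty open set $\mathcal U\subseteq\mathbb R^D$ such that, for every $\theta\in\mathcal U$:*

1. *$\mathcal S(\theta)/{\sim}$ has exactly $k$ elements;*
2. *if $\eta\in\mathcal S(\theta)$ and $\eta\not\sim\theta$, then the matrices $W^{(\ell)}$ of $\eta$ and $\theta$ differ for every $5\le\ell\le L-1$.*

*Proof.* Choose the constants of Proposition 7, and then choose $\varepsilon$ by Lemma 6.

**A square system.** For $0\le j<2n$, let *pattern $j$* in layers $4,\dots,L-1$ make the idle neurons and $K_{j+1},\dots,K_{2n-1}$ inactive, and all other neurons active. Under this pattern, at outer inputs, $z_G$ is affine in $s$. Its two coefficients are integer polynomials in $\theta$. Collect these coefficients into a polynomial map $\Psi\colon\mathbb R^D\to\mathbb R^{4n}$.

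For $\theta_0[t]$, the carriers output zero under these patterns. By (1), the system $\Psi(\theta_0[t])=\Psi(\theta_0)$ is (3) up to an invertible linear change of equations. The implicit function theorem gives neighborhoods $\mathcal N_a$ of $t^a$ and analytic maps $\varphi_1,\dots,\varphi_N$ on a ball around $\theta_0$ such that
$$\Psi(\theta[t])=\Psi(\theta)\ \text{ and }\ t\in\mathcal N_a\quad\Longleftrightarrow\quad t=\varphi_a(\theta).\tag{4}$$
In particular, $\varphi_1(\theta)$ is the vector of free weights of $\theta$. Take the $\mathcal N_a$ small, with pairwise disjoint projections to each coordinate, and inside $(0,6)^{4n}$ for $a\le k$.

**The ball $\mathcal V$.** Add a small $\delta>0$ to all carrier biases of $\theta_0$. The preactivations of opposite carriers then sum to $2\delta$ wherever $a_h=0$. At outer inputs, the carriers of layers $\ge4$ have preactivation $\delta$. Hence there are open balls $\mathcal V$, arbitrarily close to $\theta_0$, on which

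- the carrier condition of Proposition 7(2) holds, and
- the carriers of layers $\ge4$ are active at outer inputs for all $s\in I$ and $t\in[0,6]^{4n}$.

We take $\mathcal V$ close enough to $\theta_0$ for the arguments below, and let $\theta\in\mathcal V$.

For $\theta_0[t^a]$ with $a\le k$, all core preactivations other than those of $G$ and the $K_j$ have a strict sign on $I$. By Lemma 6(2), $\theta[t]$ therefore runs through patterns $0,\dots,2n-1$ on $I$ whenever $t\in\mathcal N_a$. It has pattern $j$ and a positive gate near $s_j$. Consecutive pieces of $z_G$ have different slopes, so the pieces determine their breakpoints. The rest of layer $L$ is inactive on $I$. Thus, for $t\in\mathcal N_a$ with $a\le k$,
$$f_{\theta[t]}=f_\theta\text{ at outer inputs with }s\in I\quad\Longleftrightarrow\quad\Psi(\theta[t])=\Psi(\theta).\tag{5}$$

**Existence.** Let $t=\varphi_a(\theta)$ with $a\le k$. By Proposition 7(1), it suffices to compare $f_{\theta[t]}$ and $f_\theta$ at outer inputs. There are three cases.

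- For $s\le4$, all sources are inactive, so $t$ has no effect.
- For $s\in I$, the functions agree by (5).
- For all other $s$, the last hidden layer is inactive for both parameters. Indeed, its preactivations for $\theta_0[t]$ are at most $-s/60$, and the perturbation changes them by $o(1)(1+s)$ as $\theta\to\theta_0$, uniformly for $t\in[0,6]^{4n}$.

So $\theta[\varphi_a(\theta)]\in\mathcal S(\theta)$.

**Completeness.** Let $\theta\in\mathcal V$ and $\eta\in\mathcal S(\theta)$ be regular. By Theorem 5 and Proposition 7, $\eta\sim\theta[t]$ with all entries of $t$ less than $T$.

Let $t'$ be obtained by raising the entries of $t$ below $-1$ to $-1$. For $\theta[t']$ on $I$, every source has activation at least $1/2$, and a target with free weight $-1$ is inactive. Hence $t$ and $t'$ give the same activations on $I$.

The box $[-1,T]^{4n}$ is compact, and any limit of such vectors $t'$ as $\theta\to\theta_0$ belongs to $\{t^1,\dots,t^k\}$ by Lemma 6(3). For $\mathcal V$ close to $\theta_0$, it follows that $t'\in\mathcal N_a$ for some $a\le k$. Then $t=t'$, and (4) and (5) give $t=\varphi_a(\theta)$. Lemma 3 now provides a nonempty open $\mathcal U\subseteq\mathcal V$ on which every member of the fiber is regular.

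**Distinctness.** Suppose a permutation and rescaling carries $\theta[t]$ to $\theta[t']$. Each hidden weight matrix has two columns without free entries, and on these columns its rows are pairwise non-proportional. By induction on the layer, the transformation is the identity. The $k$ points are therefore inequivalent, which proves statement 1.

For statement 2, let $W$ and $W'$ be the $\ell$-th matrices of $\theta$ and $\theta[\varphi_a(\theta)]$, with $a\ne1$. Suppose that permuting and rescaling rows and columns turns $W'$ into $W$. Any two rows contain a $2\times2$ submatrix without free entries. Cross-ratios are invariant under rescaling, so (R3) forces the row permutation to preserve this pair of rows. Hence the row permutation is the identity, and likewise the column permutation. A cross-ratio involving exactly one free entry now shows that this entry is unchanged. This contradicts the choice of the $\mathcal N_a$. ∎

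## 7 Implications for Describing Deep Fibers

**Fibers are not localizable at any bounded range.** By Theorem 8, a sequence of function-preserving moves, each changing at most $L-6$ weight matrices, never leaves the class of $\theta\in\mathcal U$.

There is also a version in terms of subnetworks. A *block* consists of the affine layers $i,\dots,j$, with ReLUs between them, viewed as a network on $\mathbb R^{n_{i-1}}$, where $n_0=d$.

**Corollary 9.** *For $\theta\in\mathcal U$, every block that omits one of the layers $5,\dots,L-1$ is identifiable. Moreover, there are arbitrarily deep architectures $(17,\dots,17)$ with an open set of non-identifiable parameters all of whose proper blocks are identifiable.*

*Proof.* Substitute another realization of the block into $\theta$. The resulting $\eta$ lies in $\mathcal S(\theta)$ and shares an omitted matrix with $\theta$, so $\eta\sim\theta$. The activations at the two ends of the block are unchanged. The activations of a hidden layer are linearly independent functions, since only $a_p$ among them bends at a general point of $\Gamma_p$. The permutation and rescaling is thus trivial at both ends, so the two blocks are equivalent.

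For the second claim, take all widths equal to $17$. Each $\theta\in\mathcal U$ has a minimal non-identifiable block, and it contains layers $5,\dots,L-1$. There are finitely many blocks, and the condition is semi-algebraic for each. So one block works on an open subset of $\mathcal U$. Project this subset to the parameters of that block. ∎

**Symmetries have no closed form.** The next theorem excludes formulas built from the weights and finitely many real constants by arithmetic operations and roots. To see this, let $F$ be the field generated by the constants. The hypothesis then holds for almost every $\theta\in\mathcal U$.

**Theorem 10.** *Let $F\subseteq\mathbb R$ be a field, and let the coordinates of $\theta\in\mathcal U$ be algebraically independent over $F$. If $\eta\in\mathcal S(\theta)$ and $\eta\not\sim\theta$, then*
$$[F(\theta,\eta):F(\theta)]\ge2^{L-7}-1.$$
*If $L\ge10$, then $F(\theta,\eta)$ is not contained in any radical extension of $F(\theta)$.*

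This applies even for $k=2$, when the other point of the fiber is unique. For bounded widths we have $D=O(L)$, so the following upper bound is $2^{O(L\log L)}$.

**Proposition 11.** *In any architecture, let $\theta$ have algebraically independent coordinates over $\mathbb Q$, and let $\mathcal S(\theta)/{\sim}$ be finite. Then every class has a representative $\eta$ with $[\mathbb Q(\theta,\eta):\mathbb Q(\theta)]\le(L+1)^D$.*

Both results are proved in Appendix C.

## 8 Conclusion, Limitations, and Outlook

Deep ReLU networks of constant width have isolated symmetries on open sets that involve almost every layer and admit no formula in radicals. A description of generic fibers at all depths must therefore allow implicit equations that couple arbitrarily many layers.

We have not optimized the width $17$ or the depth thresholds. In particular, we do not determine the first depth at which radicals fail for bottleneck networks. The open sets we construct may also be very small, and we make no claim about how often initialization or training reaches them.

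## References

- M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is ∃ℝ-complete. NeurIPS, 2021.
- D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is ∃ℝ-complete. NeurIPS, 2023.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. M. Gegenfurtner, M. Grillo, G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
- J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. ICML, 2023.
- M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- H. Petzka, M. Trimmel, C. Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. Northern Lights Deep Learning Workshop, 2020.
- M. Phuong, C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. ICLR, 2020.
- P. Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.
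- D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.
- J.-P. Serre. *Topics in Galois Theory*. Jones and Bartlett, 1992.
- K. Usevich, R. Borsoi, C. Dérand, M. Clausel. Identifiability of deep polynomial neural networks. NeurIPS, 2025.
- Y. Zhang, H. Bölcskei. Complete identification of deep ReLU networks through Łukasiewicz logic. arXiv:2602.00266, 2026.

## Appendix A: Polyhedral Geometry of Framed Networks

### A.1 Regular Parameters

We use the Tarski–Seidenberg theorem and the following standard fact (Bochnak et al., 1998). If all nonempty fibers of a semi-algebraic map have dimension $r$, then the dimension of its domain is $r$ plus that of its image.

*Proof of Lemma 2.* Semi-algebraicity and scaling invariance follow from the definition. Conditions (R2) and (R3) fail only on proper algebraic subsets.

Fix $j$ neurons. Their vanishing at $x\in\Pi$ determines their biases, in the order of their layers, from $x$ and the other parameters. The set of such pairs $(x,\theta)$ therefore has dimension $D+2-j$. Its fiber over $\theta$ can have dimension greater than $2-j$ only for $\theta$ in a set of dimension less than $D$. ∎

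*Proof of Lemma 3.* Let $\mathcal I$ be the set of irregular parameters in which each hidden neuron's incoming vector, including its bias, has norm one. Rescaling maps $\mathbb R_{>0}^H\times\mathcal I$ injectively into the irregular set. Hence $\dim\mathcal I\le D-1-H$.

Every irregular parameter computes the same function as a member of $\mathcal I$. To see this, normalize layer by layer, giving bias $-1$ to any neuron whose incoming vector is zero.

For each $\eta\in\mathcal I$, the regular $\theta\in\mathcal V$ with $f_\theta=f_\eta$ lie in finitely many classes, and so form a set of dimension at most $H$. The union of these sets over $\mathcal I$ has dimension at most $D-1$. Remove from $\mathcal V$ the closures of this union and of the irregular set. ∎

### A.2 Bending and Visibility

**Lemma 12.** *Let $\eta$ be regular. Let $O\subseteq\Pi$ be open, with $f_\eta$ non-constant on every nonempty open subset of $O$. Then the breakpoints of $f_\eta|_O$ are exactly the zeros of the hidden preactivations. Each is of one of two types.*

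1. *Only $p$ vanishes. Locally $z_p$ is affine and non-constant, and $f_\eta$ is an affine map plus $w[z_p]_+$ with $w\ne0$.*
2. *Exactly $p$ and $q$ vanish, with $p$ in a layer no later than that of $q$. Locally $z_p$ is affine and $z_q=z+c[z_p]_+$, where $z$ is affine and $\nabla z,\nabla z_p$ are independent. Moreover, $c\ne0$ exactly when the layers differ.*

*Proof.* At most two neurons vanish at a point, and all others have locally constant sign. This gives the local formulas. A constant $z_p$ or dependent gradients would violate (R1).

A layer with no vanishing neuron has an active one, since otherwise $f_\eta$ would be locally constant. Hence $w$ is a column of a masked product. If the layers differ, $c$ is an entry of one. Both are nonzero by (R2). Finally, points of the second type are limits of points of the first, so they are breakpoints too. ∎

The breakpoint set is thus a graph whose vertices have degree four. Opposite edges at a vertex belong to the same neuron. If one of the two curves bends there, its neuron lies in the later layer.

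### A.3 Proof of Theorem 5

By Definition 4(1) and (R2), Lemma 12 applies to $\theta$ on a neighborhood of $\Omega$. Since $f_\eta=f_\theta$, it applies to $\eta$ as well, and the two graphs coincide. Unprimed symbols refer to $\theta$ and primed symbols to $\eta$.

**Matching the neurons.** Follow the connected curve $\Gamma_p$, passing to the opposite edge at each vertex. The vanishing neuron of $\eta$ stays the same. Call it $\pi(p)$.

Near each point of $\Gamma_p$, the function $z'_{\pi(p)}$ is a nonzero multiple of $z_p$. This is clear where the curve is straight. At a bend, the two functions are proportional on each side of the crossing line, and continuity along that line makes the factors equal. Therefore
$$z'_{\pi(p)}=\lambda_pz_p\quad\text{near }\Gamma_p\tag{6}$$
for a constant $\lambda_p\ne0$.

For a non-free edge $(p,q)$, the curve $\Gamma_q$ bends at $\Gamma_p$, so $\pi(q)$ lies in a later layer than $\pi(p)$. Every neuron lies on a path of non-free edges through all $L$ hidden layers. Hence $\pi$ preserves layers.

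We now induct on $\ell$. Assume that, after permuting and rescaling $\eta$, the layers before $\ell$ have the same activations as in $\theta$ near $\Omega$, and the same biases and non-free weights. Until the last step, we ignore the input coordinates outside $\Pi$.

**Weights of layer $\ell$.** For $\ell=1$, equation (6) already says that the corresponding rows and biases are proportional. For $\ell>1$ and $q$ in layer $\ell$, it gives
$$\sum_p\bigl(W'_{\pi(q)p}-\lambda_qW_{qp}\bigr)a_p+b'_{\pi(q)}-\lambda_qb_q=0\quad\text{near }\Gamma_q.$$
If $(p,q)$ is not free, then $a_p$ is the only non-affine activation in this sum near a point of $\Gamma_p\cap\Gamma_q$. Its coefficient must vanish. If $(p,q)$ is free, then $a_p=0$ near $\Gamma_q$ by Definition 4(4). So $b'_{\pi(q)}=\lambda_qb_q$ as well.

The rows of $W^{(\ell)}$ are pairwise non-proportional on two columns without free entries. Thus $\pi$ is injective on layer $\ell$. Permute and rescale so that $\pi(q)=q$ and $\lambda_q=\pm1$. Then $z'_q=\lambda_q\tilde z_q$, where $\tilde z_q$ differs from $z_q$ at most in one free weight.

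We claim that $[\tilde z_q]_+=a_q$ near $\Omega$. Only targets $q$ need an argument. Every edge of the graph in $\Omega$ lies on some $\Gamma_p$, and $\pi(p)=q$ only for $p=q$. So the zero set of $\tilde z_q$ in $\Omega$ is $\Gamma_q$. By (6), $\tilde z_q$ and $z_q$ have the same sign on both components of $\Omega\setminus\Gamma_q$. Near a point with $z_q\ge0$, the source is inactive and $\tilde z_q=z_q$. This proves the claim.

**Orientations in layer $\ell$.** Let $J$ be the set of $q$ in this layer with $\lambda_q=-1$. Then $a'_q=a_q-\tilde z_q$ for $q\in J$, and $a'_q=a_q$ otherwise.

Suppose $\ell<L$, and choose a neuron $r$ in layer $\ell+1$ that is not a target. Comparing the non-affine terms of (6) at each $\Gamma_q\cap\Gamma_r$ gives $W'_{\pi(r)q}=\lambda_rW_{rq}$ for all $q$. It follows that
$$\sum_{q\in J}W_{rq}\tilde z_q\quad\text{is constant near }\Gamma_r.$$
If $\ell>1$, take a carrier $p$ of layer $\ell-1$. Near a point of $\Gamma_p\cap\Gamma_r$, the coefficient of $a_p$ must vanish, so $\sum_{q\in J}W_{rq}W_{qp}=0$. If $\ell=1$, the coefficient of $x_1$ gives the same equation. By (R2), $J=\emptyset$.

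For $\ell=L$, use an output coordinate as $r$, replace (6) by $f_\eta=f_\theta$, and compare at general points of $\Gamma_q$ and $\Gamma_p$. This gives $J=\emptyset$ and equality of the output weights and biases. The induction is complete.

**Remaining input coordinates.** For a first-layer neuron $p$, choose a point of $\Gamma_p$ where only $p$ vanishes. Near this point in $\mathbb R^d$, the breakpoint set is the hyperplane of $p$ for both parameters. Thus $z'_p$ and $z_p$ are proportional on $\mathbb R^d$. They agree on $\Pi$, so they are equal. ∎

## Appendix B: Embedding the Core in a Deep Network

*Proof of Proposition 7.* We impose lower bounds on $M_4,\dots,M_L$ in this order. All bounds are uniform in $\varepsilon\in[0,1]$ and $t\in[0,6]^{4n}$.

**The first three layers.** Regard $a^{(1)}$ as an arbitrary point of the nonnegative orthant. For $\theta_0$ we have $\xi_2=\xi_1$ and $\|\xi_1\|\le\rho$. If $\rho\ge3$, every third-layer neuron other than $o$ has preactivation at most $2-\rho\le-\rho/3$. If $\rho\le3$, then $s\le7/2$. Also $s\ge\rho/2-1$ everywhere.

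Perturbing $\theta_0$ changes these preactivations by $o(1)(1+\rho)$. So for nearby $\theta$, inputs with $\rho\ge3$ are outer, inputs with $\rho\le3$ have $s<4$, and $s$ is unbounded. By continuity, every $s\ge4$ is attained at an outer input.

**Model functions.** Let $\|\cdot\|_\ell$ be the $1$-norm in the carrier basis of layer $\ell$, and write $\xi=\xi_3$. For $\theta_0[t]$ and $3\le\ell<L$, we have $\xi_\ell=\xi$ and $\nu_\ell=\|\xi\|_\ell$. A core neuron in layer $\ell$ therefore satisfies
$$z_p=y_p+M_\ell\,g_p(\xi),\qquad g_p(\xi)=\langle v_p,\xi\rangle-\gamma\|\xi\|_{\ell-1}.$$
For all other $p\ne h$, put $g_p(\xi)=\langle v_p,\xi\rangle$. Each $g_p$ vanishes on exactly two rays when $\gamma\le1/4$. Fix $\gamma\le1/4$ so small that the rays of $g_p$ and $g_q$ strictly alternate around the origin whenever $v_p,v_q$ are not parallel. For a free edge,
$$g_p(\xi)+g_q(\xi)\le-2\gamma\|\xi\|.\tag{7}$$
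In particular, neurons in different layers never share a ray.

There is a constant $\Lambda_\ell$, independent of $M_\ell,\dots,M_L$, such that for each core neuron $p$ in layer $\ell$:

- $|y_p|\le\Lambda_\ell$ when $\rho\le3$;
- $y_p$ differs by at most $\Lambda_\ell\|\xi\|$ from its value in the core with input $s$;
- the gradient of $y_p$ in $x$ has norm at most $\Lambda_\ell$ under every activation pattern.

The second bound follows by induction, because the ReLU is $1$-Lipschitz.

**Free edges are unused for $\rho\le3$.** Let $(p,q)$ be free, with $p$ in layer $\ell$, and suppose that $\rho\le3$ and $z_p\ge0$. The preactivation of $p$ in the core is at most $-1$, so $M_\ell g_p(\xi)\ge1-\Lambda_\ell\|\xi\|$. For $M_\ell\ge\Lambda_\ell/\gamma$ this implies
$$\|\xi\|\ge\frac1{M_\ell+\Lambda_\ell},\qquad g_p(\xi)\ge-\gamma\|\xi\|.$$
By (7),
$$z_q\le\Lambda_{\ell+1}-\frac{\gamma M_{\ell+1}}{M_\ell+\Lambda_\ell},$$
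which is negative for large $M_{\ell+1}$.

Thus $\min(z_p,z_q)<0$ on the compact set where $a^{(1)}\ge0$, $\rho\le3$ and $t\in[0,6]^{4n}$. This persists for $\theta$ near $\theta_0$. By induction on the layer, the activations on this set do not depend on $t$. This proves statement 1. It also gives Definition 4(4), since $\rho\le3$ on $\Omega$.

**Zeros on the boundary.** Near $\theta_0$, the function $z_h$ on $\Pi$ is convex, negative at the origin, and tends to infinity. So $\Omega$ is a compact convex polygon with $\Gamma_h=\partial\Omega$. First-layer lines pass near the origin and meet $\Omega$ in chords.

Let $p\ne h$ lie in a later layer. For $\theta_0$ we have $\xi=x$ on $\Omega$. There $z_p$ is either a positive multiple of $g_p$, or $z_p/M_\ell-g_p$ has supremum and Lipschitz constant at most $\Lambda_\ell/M_\ell$. For large $M_\ell$, it follows that $z_p$ has exactly two zeros on $\partial\Omega$, both simple and as close as we like to those of $g_p$.

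No earlier neuron other than $h$ vanishes at these two points. Near each, $\partial\Omega$ is a segment and $z_p|_\Omega$ is affine, with a zero line transversal to that segment. The coefficients of both depend continuously on $\theta$. So for nearby $\theta$ there are again exactly two zeros. The zeros of two neurons in different layers still alternate on $\partial\Omega$, unless the neurons form a free edge.

**Every layer is active.** Now assume the hypotheses of statement 2. The carriers give an active neuron in each layer below $L$. For the four distinguished idle neurons of layer $L$, we have $\max_pg_p(x)\ge\|x\|/3$ and, at $\theta_0$, $y_p\ge1-\Lambda_L\|x\|$. If $M_L\ge3\Lambda_L$, then $\max_pz_p\ge1$ on $\Omega$. Hence Definition 4(1) holds for nearby $\theta$.

**There are no loops.** By Lemma 12, each $\Gamma_p$ with $p\ne h$ is a compact one-dimensional manifold with two boundary points. It remains to exclude closed components when $p$ lies in a layer $\ell\ge2$.

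Consider the weights of $\theta_0$ under any pattern in which $h$ is inactive and each pair of opposite carriers has an active member. Let $J_j$ be the Jacobian of $\xi_j$ on $\Pi$, with $J_0$ the identity. Then $J_j=S_jJ_{j-1}$, where $S_j=\sum v_qv_q^\top$ is summed over the active carriers of layer $j$. The eigenvalues of $S_j$ lie in $\{1,2\}$. Hence $J_j$ has positive determinant and singular values at least $1$. Moreover, $\nabla\nu_j=J_j^\top S_j^{-1}\sum v_q$ and $\|\sum v_q\|\le\sqrt2$.

It follows that $\nabla z_p$ is a positive multiple of $J_{\ell-1}^\top(v_p+w)$. Here $w=0$ for non-core neurons, and for core neurons
$$\|w\|\le\sqrt2\,\gamma+\Lambda_\ell/M_\ell<1.$$
Let $v_p^\perp$ be $v_p$ rotated by $\pi/2$. The map $x\mapsto(z_p,\langle v_p^\perp,\xi_{\ell-1}\rangle)$ then has positive Jacobian determinant under each of these finitely many patterns. The same holds for nearby $\theta$.

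A continuous piecewise affine map of the plane with positive determinants is open. Indeed, it sends consecutive sectors around a point to consecutive sectors of positive angle, which must cover a neighborhood. So $z_p$ has no local extremum in the interior of $\Omega$. A closed component of $\Gamma_p$ would enclose one.

Each $\Gamma_p$ is therefore an arc. Arcs with alternating endpoints intersect, and every arc meets $\Gamma_h$. This proves statement 2.

**The bound $T$.** For each free edge $(p,q)$, fix a positive multiple $x_p$ of $v_p$ in the interior of the polygon of $\theta_0$. Then $g_p(x_p)>0$, so $a_p(x_p)\ge1$ for large $M_\ell$. Choose $T\ge6$ so that, for every free edge, replacing its weight by $T$ gives $z_q(x_p)\ge1$.

For nearby $\theta$, the target $q$ is inactive at $x_p$, because its source is active there. With the preceding activations fixed, any weight at least $T$ would make it active. This proves statement 3. ∎

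## Appendix C: Algebraic Degree of Symmetries

### C.1 Proof of Theorem 10

**Monodromy of one equation.** We recall a classical argument (cf. Serre, 1992, §4.4). For all but finitely many $\lambda\in\mathbb C$, the critical points $w_i(\lambda)$ of $P^n(u)-\lambda u$ are simple. The critical values have the pairwise different derivatives $-w_i(\lambda)$, so they are pairwise different for a suitable $\lambda$. For this $\lambda$, the monodromy group in $\mu$ of
$$P^n(u)-\lambda u=\mu\tag{8}$$
is transitive and generated by transpositions. It is therefore the full symmetric group. The complement of the discriminant in $\mathbb C^2$ is connected. So loops in this complement, based at $(\lambda,\mu)=(1,0)$, induce every permutation of $\omega_1,\dots,\omega_N$.

**Monodromy of the network.** Let $\theta(\lambda,u)\in\mathbb C^D$ be $\theta_0[t(u)]$ with the weight from $U_1$ to the first accumulator changed to $\varepsilon\lambda$. This replaces $E_{2n}$ by $V_n-R_n-\lambda U_1$. The elimination in Lemma 6 shows that the solutions of
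$$\Psi(\theta(\lambda,u)[t])=\Psi(\theta(\lambda,u))$$
are the vectors $t(u')$ with $P^n(u')-\lambda u'=P^n(u)-\lambda u$. The Jacobian in $t$ is invertible at simple roots.

Take a loop for (8) whose permutation fixes $\omega_1$, and let $u$ follow that root. Then $\theta(\lambda,u)$ traces a closed loop based at $\theta_0$. By the implicit function theorem, the germs $\varphi_a$, as functions of all $D$ variables, continue analytically along this loop. They return permuted in the same way as the $\omega_a$.

Continuation preserves polynomial identities. Thus, with $\vartheta$ denoting the coordinate functions, every permutation of $\varphi_2,\dots,\varphi_N$ is induced by an automorphism of the field $F(\vartheta,\varphi_2,\dots,\varphi_N)$ over $F(\vartheta)$.

**Evaluation at $\theta$.** The $\varphi_a$ are nondegenerate solutions of a square polynomial system over $\mathbb Q(\vartheta)$, so they are algebraic over it. Every nonzero element of the domain $F[\vartheta,\varphi_2,\dots,\varphi_N]$ therefore divides a nonzero element of $F[\vartheta]$. Since the coordinates of $\theta$ are algebraically independent, evaluation at $\theta$ is injective on this domain.

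Let $\zeta_a$ be the first coordinate of $\varphi_a(\theta)$. The numbers $\zeta_2,\dots,\zeta_N$ are distinct, and automorphisms over $F(\theta)$ permute them arbitrarily. They have a common minimal polynomial of degree at least $N-1$. Its Galois group has a subgroup that maps onto the symmetric group on $N-1$ letters. For $L\ge10$ we have $N-1\ge7$, so this group is not solvable, and no $\zeta_a$ with $a\ge2$ lies in a radical extension of $F(\theta)$.

Finally, $\eta\sim\theta[\varphi_a(\theta)]$ for some $a\ge2$. A cross-ratio whose only free entry is $\zeta_a$ expresses $\zeta_a$ rationally in four entries of $\eta$ and three entries of $\theta$. Hence $\zeta_a\in F(\theta,\eta)$, and both claims follow. ∎

### C.2 Proof of Proposition 11

The point $\theta$ lies on no boundary of a semi-algebraic set defined over $\mathbb Q$. Hence the set of activation patterns that occur on open input regions is constant near $\theta$. Let $\Phi$ list the coefficients of the corresponding affine maps. Its entries are integer polynomials of degree at most $L+1$, and it has constant rank near $\theta$.

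Along a path near $\theta$ in a level set of $\Phi$, the output at any fixed input is continuous and takes finitely many values, so it is constant. Since the fiber has dimension $H$, the rank of $\Phi$ is at least $D-H$. Thus some $D-H$ coefficients of the affine pieces of $f_\theta$ are algebraically independent. Let $F_0\subseteq\mathbb Q(\theta)$ be the field they generate.

Rescale $\eta$ so that one incoming parameter of each hidden neuron lies in $\{0,\pm1\}$. The chosen coefficients are then polynomials of degree at most $L+1$ in the other $D-H$ coordinates of $\eta$. These coordinates must be algebraically independent, and Bézout's theorem gives $[\mathbb Q(\eta):F_0]\le(L+1)^{D-H}$. Since $F_0\subseteq\mathbb Q(\theta)$, the claim follows. ∎
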